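# Submatrix detection under a time budget: Sharp non-asymptotic rates for every shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe a $d_1\times d_2$ matrix in standard Gaussian noise and ask whether some $s_1\times s_2$ submatrix has all its means at least $\mu$. Knight and Chhor found the smallest detectable $\mu$ for every shape, using tests that may take exponential time. We study how this rate depends on running time. For every $t$, we construct a test that runs in time $(d_1d_2)^{O(t)}$, does not know $(s_1,s_2)$, and succeeds once $\mu^2$ exceeds a constant multiple of an explicit rate $R_t$. Below a smaller multiple of $R_t$, we prove that no statistic of treewidth $t$, of any degree, separates the two hypotheses. The bounds match up to constants for all $s_1,s_2,d_1,d_2$ and $t$. Within this class of statistics, they settle Knight and Chhor's conjecture of a computational gap and give the size of the gap in every regime.

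## 1 Introduction

Submatrix detection is a basic example of a problem in which statistical and computational limits appear to differ. The statistical limits were found by Butucea and Ingster (2013) for balanced shapes and by Knight and Chhor (2026) for all shapes. The computational limits are less well understood. Reductions such as that of Ma and Wu (2015) concern square shapes and lose logarithmic factors. In several imbalanced regimes, the whole gap is smaller than that loss. Knight and Chhor asked what happens for general shapes, and conjectured that polynomial-time tests are suboptimal where their own tests need an intractable scan.

We observe
$$\mathbf Y=\mathbf X+\mathbf E\in\mathbb R^{d_1\times d_2},\qquad \mathbf E_{ij}\overset{\rm iid}{\sim}N(0,1).$$
Let $\Theta(\mu)$ be the set of matrices that are at least $\mu$ on some $S_1\times S_2$ with $|S_i|=s_i$, and zero elsewhere. We test $\mathbf X=0$ against $\mathbf X\in\Theta(\mu)$.

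**Definition 1.** The *risk* of a possibly randomized test $\Delta$ is
$$\mathcal R(\Delta,\mu)=\mathbb P_0(\Delta=1)+\sup_{\mathbf X\in\Theta(\mu)}\mathbb P_{\mathbf X}(\Delta=0).$$
For fixed $\eta\in(0,1)$, the *minimax rate* $\mu^*$ is the infimum of those $\mu$ at which some test has risk below $\eta$.

To measure the complexity of a statistic, view a set $H$ of entries as a bipartite graph on rows and columns. A *tree decomposition* of a graph is a tree whose nodes carry vertex sets, called bags. Each edge must lie in some bag, and the bags containing any given vertex must form a nonempty subtree. The *treewidth* $\mathrm{tw}(H)$ is the least $t$ for which bags of size at most $t+1$ suffice. Forests have treewidth at most one, and a $u\times v$ block has treewidth $u\wedge v$.

**Definition 2.** A statistic has *width at most $t$* if it can be written as $f=\sum_{H:\,\mathrm{tw}(H)\le t}f_H$, where $f_H\in L^2(\mathbb P_0)$ depends only on the entries in $H$. We write $\mathcal W_t$ for this class.

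Neither the size of $H$ nor the form of $f_H$ is restricted. The class $\mathcal W_1$ contains all sums of functions of single rows or columns. It also contains the tree counts of any size that underlie message passing. The class $\mathcal W_2$ contains the cycle counts that underlie spectral methods. The class $\mathcal W_t$ contains all sums of functions of $t$ rows.

**Definition 3.** The *advantage* and the *separation rate* at width $t$ are
$$\mathrm{Adv}_t(\mu)=\sup_{\substack{f\in\mathcal W_t\\ \mathrm{var}_0f>0}}\ \inf_{\mathbf X\in\Theta(\mu)}\frac{\mathbb E_{\mathbf X}f-\mathbb E_0f}{\sqrt{\mathrm{var}_0f}},\qquad \mu_t^*=\inf\{\mu:\mathrm{Adv}_t(\mu)\ge1\}.$$

This is the criterion of the low-degree method, with width in place of degree. We determine $\mu_t^*$ up to constants and show that a test with running time $(d_1d_2)^{O(t)}$ attains it.

### 1.1 Prior work

Hardness of square submatrix detection was derived from the planted clique hypothesis by Ma and Wu (2015) and by Brennan, Bresler and Huleihel (2018). For imbalanced shapes, Brennan and Bresler (2020) introduced a separate bipartite conjecture. The low-degree method (Hopkins, 2018; Kunisky, Wein and Bandeira, 2022) has been applied to planted bipartite graphs by Rotenberg, Huleihel and Shayevitz (2024), and to Gaussian combinatorial testing by Choi, Patil and Rinaldo (2026). Its usual correspondence between degree and time holds only up to logarithmic factors in the exponent.

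Alon, Krivelevich and Sudakov (1998) traded time for signal by guessing a few planted vertices. Ding, Kunisky, Wein and Bandeira (2024) obtained a similar tradeoff for sparse PCA. Message passing was analyzed by Deshpande and Montanari (2015). Subgraph counts of small treewidth are a standard source of efficient statistics, through color coding (Alon, Yuster and Zwick, 1995; Hopkins and Steurer, 2017). Closest in spirit is the work of Kunisky and Mao (2026), who study statistics built from graph families for planted cliques of size $\Theta(\sqrt n)$.

A recent preprint on adaptive detection of Gaussian blocks (arXiv:2612.47594) uses the Gaussian reverse Hölder inequality to pass from second moments to testing. Our resampling step uses the same inequality. We claim no priority for that device, or for our conclusions in the case of unlimited time.

### 1.2 Our contributions

1. We determine $\mu_t^*$ up to universal constants for all five parameters. To our knowledge, no tradeoff of this precision was known even for square shapes.
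2. Our lower bound covers statistics of unbounded degree. It shows that width $t$ is as powerful as one particular degree, which depends on the shape and can be far smaller than $t\log(d_1d_2)$.
3. We give one test for all regimes. It adapts to $(s_1,s_2)$ without side conditions, at every time budget.

Section 2 states the main theorem, and Section 3 constructs the test. Section 4 draws consequences, and Section 5 explains what remains unproved. All proofs are in the supplement.

### 1.3 Notation

Put $N=2d_1d_2$ and $a_i=d_i/s_i^2$. Transposing if necessary, we assume in the analysis that $a_1\ge a_2$. The width $t$ is an integer with $1\le t\le N$; note that $\mathcal W_N=L^2(\mathbb P_0)$. The constant $C$ and the constants in $\lesssim$ and $\asymp$ are universal, except that they may depend on $\eta$ in statements about $\mu^*$. We write $(d)_u=d(d-1)\cdots(d-u+1)$.

## 2 Main result

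For real $p\ge1$, define
$$\ell_i(p)=\log(1+pa_i)\vee\frac p{s_i},\qquad g(p)=\frac{\ell_1(p)\,\ell_2(p)}p .$$
Set
$$D_t=t\log(e+ta_1),\qquad R_t=\min_{1\le p\le D_t}g(p),\qquad R_\infty=\min_{p\ge1}g(p).$$

**Theorem 1.** *The following hold for all $s_1,s_2,d_1,d_2$ and $t$.*

1. *If $\mu^2\le10^{-4}\varepsilon R_t$ with $\varepsilon\in(0,1]$, then $\mathrm{Adv}_t(\mu)\le\sqrt\varepsilon$. If $\mu^2\ge CR_t$, then $\mathrm{Adv}_t(\mu)\ge1$. Hence $(\mu_t^*)^2\asymp R_t$.*
2. *For every $\eta\in(0,1)$, the test $\Delta_t$ of Section 3 uses at most $\eta^{-2}N^{Ct}$ operations and does not depend on $(s_1,s_2,\mu)$. It satisfies $\mathcal R(\Delta_t,\mu)\le\eta$ whenever $\mu^2\ge C\eta^{-3}R_t$.*

An operation is an arithmetic operation, a comparison, or a standard Gaussian draw. The rate has a closed form in terms of
$$\phi(x,y)=x\log(1+y)\ \wedge\ y\log(1+x).$$

**Corollary 1.** *We have $R_N=R_\infty\asymp(\mu^*)^2$, and*
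$$R_t\asymp R_\infty\vee\Big[\phi(a_1,a_2)\wedge\frac1t\log\big(1+\phi(ta_1,ta_2)\big)\Big].\tag{1}$$
*In particular, the rate attained in polynomial time is*
$$R_1\asymp R_\infty\vee\log\big(1+\phi(a_1,a_2)\big).$$

The lower bound rests on the overlap of two independent supports. With probability about $e^{-p}$, they share about $p/\ell_1(p)$ rows and $p/\ell_2(p)$ columns. Such an overlap matters in the second moment once $\mu^2$ exceeds $g(p)$. A graph of treewidth $t$ can be cut into pieces of the scale $p\asymp D_t$ (or a larger scale in dense cases), joined along a tree through at most $t+1$ vertices at a time. The total contribution of large graphs is then a geometric series in the contribution of one piece.

## 3 Upper bounds

For integers $p\ge1$, $1\le u\le p\wedge d_1$ and $1\le v\le p\wedge d_2$, let $\mathcal A_{p,u,v}$ be the set of nonnegative integer $d_1\times d_2$ matrices with entry sum $p$, exactly $u$ nonzero rows and exactly $v$ nonzero columns. With $\mathrm{He}_k$ the monic Hermite polynomials for $N(0,1)$, define
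$$T_{p,u,v}(\mathbf Y)=p!\sum_{\alpha\in\mathcal A_{p,u,v}}\ \prod_{i,j}\frac{\mathrm{He}_{\alpha_{ij}}(\mathbf Y_{ij})}{\alpha_{ij}!}.$$
This statistic has degree $p$, width at most $u\wedge v$, and null mean zero. Its null variance $V_{p,u,v}$ is given in (8).

**Proposition 1.** *Let $D\ge D_1$ and $R(D)=\min_{1\le p\le D}g(p)$. There is a triple $(p,u,v)$ with $p\le D$ such that, for all $\mu>0$ and $\mathbf X\in\Theta(\mu)$,*
$$\frac{\mathbb E_{\mathbf X}T_{p,u,v}}{\sqrt{V_{p,u,v}}}\ge\Big(\frac{\mu^2}{16e^{20}R(D)}\Big)^{p/2}.$$
*If $D=D_t$, the triple can be chosen with $u\le t$.*

A large mean does not by itself give power, since it may come from a rare event. We therefore resample the noise. Draw independent standard Gaussian matrices $\mathbf Z^{(k)}$, and put
$$\mathbf Y^{(k)}=\tfrac12\mathbf Y+\tfrac{\sqrt3}2\mathbf Z^{(k)},\qquad M_p=\lceil16\eta^{-2}\rceil\,256^p,\qquad h_p=2\eta^{-1}8^pM_p .$$
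The test $\Delta_t$ rejects if
$$\max_{k\le M_p}T_{p,u,v}(\mathbf Y^{(k)})^2\ge h_pV_{p,u,v}\tag{2}$$
for some triple with $p\le3t\log N$ and $u\wedge v\le t$.

### 3.1 Adaptivity to unknown sparsity

Nothing in (2) involves $s_1$ or $s_2$. The test $\Delta_N$ therefore attains the minimax rate for all sparsities at once. Knight and Chhor (2026, Proposition 2) proved adaptation under conditions that include $s_i+\log\log d_j\gtrsim\log\log d_i$, and asked whether this one is needed. By Theorem 1, none is needed, even under a time budget.

## 4 Comparison with existing results

### 4.1 Relation to Knight and Chhor (2026)

The quantity $\phi(a_1,a_2)$ is their $\phi_{12}\wedge\phi_{21}$, the rate of tests based on row or column sums. Their remaining tests enumerate all row supports or all column supports. The next result shows that, within our class, this enumeration is unavoidable up to a constant in the exponent.

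**Corollary 2.** *Let $\Lambda=\min_i\log\binom{d_i}{s_i}$ and $\kappa=\Lambda/(3t\log N)$. If $\kappa\ge1$, then*
$$R_t\ \ge\ \frac{\phi(a_1,a_2)}2\ \wedge\ \frac{\kappa\,R_\infty}{4(1+\log_2\kappa)^2}.$$
*Thus $R_t/R_\infty\to\infty$ along any sequence with $R_\infty=o(\phi(a_1,a_2))$ and $N^t=e^{o(\Lambda)}$.*

For bounded $t$, this is their conjecture for statistics of bounded width: there is a gap whenever scanning improves the rate and both scans are superpolynomial.

### 4.2 Balanced and imbalanced regimes

The table evaluates (1) for $d_1=d_2=d\to\infty$ and $t\le s_1$. Constants may depend on $\alpha$.

| $(s_1,s_2)$ | $R_1$ | $R_t$ | $R_\infty$ |
|---|---|---|---|
| $(d^\alpha,d^\alpha)$, $0<\alpha<\frac12$ | $\log d$ | $\frac{\log d}t$ | $\frac{\log d}{s_1}$ |
| $(d^{1/2},d^{1/2})$ | $1$ | $\frac{\log(et)}t$ | $\frac{\log d}{s_1}$ |
| $(d^\alpha,d^\alpha)$, $\frac12<\alpha<\frac23$ | $d^{2-4\alpha}$ | $d^{2-4\alpha}\wedge\frac{\log d}t$ | $\frac{\log d}{s_1}$ |
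| $(d^{1/4},d^{1/2})$ | $\log\log d$ | $\frac{\log(t\log d)}t$ | $\frac{\log d}{s_1}$ |
| $(d^{1/4},d^{5/8})$ | $\frac{\log d}{s_1}$ | $\frac1t\log\big(1+\frac{t\log d}{s_1}\big)$ | $\frac{\log\log d}{s_1}$ |

In the fourth row, the polynomial-time tests of Knight and Chhor have rate $\log d$, while $\Delta_1$ has rate $\log\log d$. In the last row, the gap is only $\log d/\log\log d$. Even so, gaining any unbounded factor requires width $t\gg d^{1/4}/\log d$.

### 4.3 Connection with the low-degree method

**Corollary 3.** *For an integer $D\ge D_1$, replace $\mathcal W_t$ in Definition 3 by the polynomials of degree at most $D$. The squared separation rate is then of order $R(D)$.*

Width $t$ is therefore equivalent to degree $D_t$. This agrees with the customary choice $t\log N$ when $a_1$ is polynomially large, but not in general. In the second row of the table, degree $\log d$ gives the rate $(\log\log d)^2/\log d$, while every bounded width gives a rate of order one.

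The proof of the lower bound applies to any independent entries with null law $Q$ and planted law $Q'$, on setting $\mu^2=\log(1+\chi^2(Q'\|Q))$. For a $k\times k$ biclique in an $n\times n$ matrix of fair bits, with $k\le\sqrt n$, it shows that the advantage vanishes when $t=o(\log(n/k^2))$. This matches the exponent in the clique algorithm of Alon, Krivelevich and Sudakov (1998).

## 5 Discussion

### 5.1 Scope of the lower bound

The lower bound is unconditional, but it does not cover all algorithms with running time $N^{O(t)}$. Like a low-degree bound, it rules out separation by the means of statistics in a linear class. It does not formally exclude nonlinear processing of those statistics, and $\Delta_t$ itself uses such processing. It is evidence, not a proof, that (1) is optimal among all algorithms. The upper bound carries no such qualification, although its constants are large.

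### 5.2 Conclusion and future work

One function $g$ describes submatrix detection at every time budget, and the budget only limits the range over which $g$ is minimized. We do not obtain a reduction from planted clique that gives (1) for every shape. The corresponding rate for tensors also remains to be found.

# Supplementary Material

Write $\lambda_i=1/a_i$ and $L=\log(e+ta_1)$, so that $\lambda_1\le\lambda_2$ and $D_t=tL$. Since $t,a_1\le N$, we have $t\le D_t\le3t\log N$. We use three elementary facts.

**(F1)** The function $\ell_i(p)$ is nondecreasing. Both $\ell_i(p)/p$ and $\log(1+pa_i)/p$ are nonincreasing.

**(F2)** If $\ell_i(q)=q/s_i$ for some $i$, then $g$ is nondecreasing on $[q,\infty)$. Indeed, $\ell_i(p)/p=1/s_i$ there, by (F1).

**(F3)** We have $\log(1+D_ta_1)\le2L$, because $1+tLa_1\le Le^L$. If $ta_1\le1$, then $L\le2$. If $ta_1\ge1$, then $L\le2\log(1+ta_1)$.

## A Proof of lower bound

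### A.1 Reduction to overlaps

Take $\mathbf X=\mu\mathbf 1_{S_1\times S_2}$ with independent uniform supports. For a set $H$ of entries, put
$$\xi_H=\prod_{(i,j)\in H}\big(e^{\mu\mathbf Y_{ij}-\mu^2/2}-1\big),\qquad \pi_H=\mathbb P(H\subset S_1\times S_2).$$
The likelihood ratio of the mixture is $\sum_H\pi_H\xi_H$. Under $\mathbb P_0$, the $\xi_H$ are orthogonal, and $\mathbb E_0\xi_H^2=(e^{\mu^2}-1)^{|H|}$.

If $\mathrm{tw}(H)>t$, then no graph of treewidth at most $t$ contains $H$. Each summand of a statistic in $\mathcal W_t$ thus omits an entry of $H$, so $\xi_H$ is orthogonal to $\mathcal W_t$. By Cauchy–Schwarz,
$$\mathrm{Adv}_t(\mu)^2\le A(\mu^2):=\sum_{H\ne\emptyset,\ \mathrm{tw}(H)\le t}\pi_H^2\,(e^{\mu^2}-1)^{|H|}.$$
The function $A$ is convex and $A(0)=0$. It therefore suffices to prove $A(\mu^2)\le1$ for
$$\mu^2=10^{-4}R_t .$$

Let $W_i=|S_i\cap S_i'|$, where $(S_1',S_2')$ is an independent copy of $(S_1,S_2)$. Then
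$$1+A(\mu^2)=\mathbb E\,Z(W_1,W_2),\qquad Z(x,y)=\sum_{H\subset[x]\times[y],\ \mathrm{tw}(H)\le t}(e^{\mu^2}-1)^{|H|}.$$
The variables $W_1,W_2$ are independent, and
$$\mathbb P(W_i=j)\le\mathbb E\binom{W_i}j=\binom{s_i}j^2\Big/\binom{d_i}j\le\frac{\lambda_i^j}{j!}\qquad(0\le j\le s_i).\tag{3}$$
Expanding $(1+(e^\theta-1))^{W_i}$ gives $\mathbb Ee^{\theta W_i}\le\exp(\lambda_i(e^\theta-1))$ for $\theta\ge0$. Together with $W_i\le s_i$, this yields
$$\mathbb Ee^{\ell_i(p)W_i}\le e^p.\tag{4}$$

Set $P=D_t\vee\lambda_2$. For $1\le p\le\lambda_2$, we have $\ell_2(p)/p\ge a_2\log2\ge\ell_2(1)/2$, and so $g(p)\ge g(1)/2$. Consequently
$$g(p)\ge R_t/2\qquad\text{for }1\le p\le P.\tag{5}$$

### A.2 Small overlaps

Let $\sigma$ be the least $p\ge1$ such that $\ell_1(p)W_1+\ell_2(p)W_2\le24p$. It is finite because $\ell_i(p)/p\to1/s_i$. By (4) and Markov's inequality, $\mathbb P(\sigma>p)\le e^{-22p}$ for $p\ge1$. The arithmetic–geometric mean inequality gives $W_1W_2\le144\sigma/g(\sigma)$. Since $Z(x,y)\le e^{\mu^2xy}$,
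$$\mathbb E\big[Z(W_1,W_2)\,\mathbf 1\{g(\sigma)\ge R_t/2\}\big]\le\mathbb Ee^{0.03\sigma}\le1.1.\tag{6}$$

If $\ell_i(P)=P/s_i$ for some $i$, then (F2) and (5) give $g\ge R_t/2$ everywhere, and (6) finishes the proof. We may therefore assume
$$\theta_i:=\ell_i(P)=\log(1+Pa_i),\qquad i=1,2.$$
By (5), it remains to handle the event $\sigma>P$. On this event, $\theta_1W_1+\theta_2W_2>24P$.

### A.3 Large overlaps

Give each row weight $\theta_1$ and each column weight $\theta_2$. Since $Pa_2\ge1$, we have $\log2\le\theta_2\le\theta_1$. By (F1) and (F3), $\theta_1/P\le2L/D_t=2/t$. Any $t+1$ vertices thus weigh at most $4P$.

A *plan* for a vertex set consists of:

- a rooted ordered tree, whose nodes are numbered $1,\dots,m$ in depth-first order;
- a partition of the vertices into sets $U_1,\dots,U_m$, each of weight between $24P$ and $96P$;
- sets $B_k$ of at most $t+1$ vertices, with $B_1=\emptyset$ and $B_k\subset U_{k'}\cup B_{k'}$ whenever $k'$ is the parent of $k$.

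The plan *covers* a graph if each edge lies within some $U_k\cup B_k$.

**Lemma 1.** *Every graph of treewidth at most $t$ whose vertices, including isolated ones, weigh at least $24P$ is covered by a plan.*

*Proof.* Take a rooted tree decomposition with bags of size at most $t+1$. By duplicating bags, we may assume each node has at most two children. Assign each vertex to the highest node whose bag contains it. Each node receives weight at most $4P$.

While the remaining tree weighs at least $24P$, choose a deepest node whose remaining subtree weighs at least $24P$, and cut off that subtree. The piece weighs less than $2\cdot24P+4P=52P$. At the end, what is left weighs less than $24P$. If it is nonempty, merge it with an adjacent piece. All pieces are connected, so contracting them gives a rooted tree.

Let $U_k$ be the set of vertices assigned to piece $k$. Let $B_k$ consist of the other vertices in the top bag of that piece. A vertex that appears in piece $k$ but is assigned elsewhere is assigned above it. Since its bags form a subtree, it lies in the top bag of the piece and in the parent of that bag. Hence every bag of piece $k$ lies in $U_k\cup B_k$, and $B_k\subset U_{k'}\cup B_{k'}$. ∎

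We now count plans. Each set $U_k\cup B_k$ weighs at most $100P$, which has two consequences.

First, it spans at most $(100P)^2/(4\theta_1\theta_2)=2500P/g(P)$ entries. By (5), the sum of $(e^{\mu^2}-1)^{|H|}$ over all $H$ covered by a given plan is at most
$$\exp\big(2500\,m\mu^2P/g(P)\big)\le e^{mP}.$$

Second, it has $n\le145P$ vertices. As $t+1\le2P$, the number of choices for the set $B$ at any child is at most
$$\sum_{j\le t+1}\binom nj\le24^{t+1}\Big(1+\frac1{24}\Big)^n\le e^{13P}.$$

There are at most $4^m$ rooted ordered trees with $m$ nodes. If $U_k$ has $u_k$ rows and $v_k$ columns, there are $x!\,y!/\prod_k u_k!\,v_k!$ choices of partition of $x$ rows and $y$ columns. Multiply by the bound $\lambda_1^x\lambda_2^y/(x!\,y!)$ from (3), and sum over $x$ and $y$. By Lemma 1,
$$\mathbb E\big[Z(W_1,W_2)\,\mathbf 1\{\sigma>P\}\big]\le\sum_{m\ge1}\big(4e^{14P}\,\Sigma\big)^m,\tag{7}$$
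where
$$\Sigma=\sum_{\theta_1u+\theta_2v\ge24P}\frac{\lambda_1^u\lambda_2^v}{u!\,v!}\le\exp\big(-24P+\lambda_1e^{\theta_1}+\lambda_2e^{\theta_2}\big)\le e^{-20P}.$$
The last step uses $\lambda_ie^{\theta_i}=\lambda_i+P\le2P$. The ratio of the series in (7) is at most $4e^{-6}$, so its sum is below $0.1$. With (6), this gives $A(\mu^2)\le0.2$, which proves the first assertion of Theorem 1. ∎

## B Proof of upper bound

### B.1 Proof of Proposition 1

Let $S(p,u)$ be the number of partitions of $[p]$ into $u$ nonempty blocks. Then $S(p,u)(d)_u$ sequences in $[d]^p$ take exactly $u$ values. For $G\sim N(0,1)$, we have $\mathbb E\,\mathrm{He}_k(x+G)=x^k$ and $\mathbb E[\mathrm{He}_k(G)\mathrm{He}_l(G)]=k!\,\mathbf 1\{k=l\}$. Hence
$$\mathbb E_{\mathbf X}T_{p,u,v}=\sum_{\mathbf i,\mathbf j}\ \prod_{r=1}^p\mathbf X_{i_rj_r},$$
where $\mathbf i\in[d_1]^p$ takes exactly $u$ values and $\mathbf j\in[d_2]^p$ takes exactly $v$ values. Likewise,
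$$V_{p,u,v}=p!\sum_{\alpha\in\mathcal A_{p,u,v}}\frac{p!}{\prod_{i,j}\alpha_{ij}!}=p!\,S(p,u)(d_1)_u\,S(p,v)(d_2)_v.\tag{8}$$
Write $(u_1,u_2)=(u,v)$ and suppose $u_i\le s_i$. For $\mathbf X\in\Theta(\mu)$, the mean is positive and
$$\frac{(\mathbb E_{\mathbf X}T_{p,u,v})^2}{V_{p,u,v}}\ge\frac{\mu^{2p}}{p!}\,m_1m_2,\qquad m_i:=S(p,u_i)\frac{(s_i)_{u_i}^2}{(d_i)_{u_i}}\ge u_i^p\,(e^2u_ia_i)^{-u_i}.\tag{9}$$
The last inequality uses $S(p,u)\ge u^{p-u}$ and $(s)_u\ge(s/e)^u$.

*Choice of $p$.* Let $p_0$ minimize $g$ on $[1,D]$, and put $q=p_0\vee D_1$. We claim that $g(q)\le4R(D)$. Only the case $p_0<D_1$ needs proof.

- If $a_1\le1$, then $D_1\le2$, and (F1) gives $g(q)\le(q/p_0)g(p_0)\le2g(p_0)$.
- If $a_1>1$, then (F3) with $t=1$ gives $\ell_1(D_1)\le2D_1\le4\ell_1(p_0)$. The claim follows because $\ell_2(p)/p$ is nonincreasing.

Take $p=\lceil q/4\rceil$. Then $q/4\le p\le q\le D$, so $g(p)\le4g(q)\le16R(D)$.

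*Choice of $u$ and $v$.* Put $w_i=p/\ell_i(p)\le s_i$ and $u_i=\lceil w_i\rceil\wedge p$. By (F1) and (F3),
$$w_i\ge\frac q{4\ell_i(q)}\ge\frac{D_1}{4\ell_i(D_1)}\ge\frac18.$$

- If $w_i\le p$, then $w_i\le u_i\le8w_i$. Thus $(u_ia_i)^{u_i}\le(1+pa_i)^{8w_i}\le e^{8p}$, and $m_i\ge(e^{-10}w_i)^p$.
- If $w_i>p$, then $u_i=p$ and $\log(1+pa_i)<1$. Thus $\ell_i(p)\ge pa_i/2$, so $w_i\le2/a_i$. Again $m_i\ge(e^2a_i)^{-p}\ge(e^{-10}w_i)^p$.

Since $p!\le p^p$ and $w_1w_2=p/g(p)$, the lower bound in (9) is at least $(e^{-20}\mu^2/g(p))^p$. This proves the stated inequality.

*The width.* Let $D=D_t$. If $p\le t$, then $u\le t$. Otherwise $p\ge2$, so $q>4$ and $t<p\le q/2\le tL/2$. This forces $L>2$, and (F3) gives $ta_1>1$ and $\ell_1(p)\ge\log(1+ta_1)\ge L/2$. Hence $w_1\le t$, and $u\le t$. ∎

In particular, $\mathrm{Adv}_t(\mu)\ge1$ when $\mu^2\ge16e^{20}R_t$. This completes part 1 of Theorem 1.

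### B.2 Analysis of the test

Let $\gamma$ be standard Gaussian measure in any finite dimension. We use two classical inequalities.

- *Hypercontractivity* (Janson, 1997, Chapter 5). A polynomial $F$ of degree at most $p$ satisfies $\mathbb E_\gamma F^4\le9^p(\mathbb E_\gamma F^2)^2$.
- *Reverse hypercontractivity* (Borell, 1982). If $\mathbf E$ and $\mathbf Z$ are independent with law $\gamma$, then for all measurable sets $A,B$,
$$\mathbb P\big(\mathbf E\in A,\ \tfrac12\mathbf E+\tfrac{\sqrt3}2\mathbf Z\in B\big)\ge\gamma(A)^2\gamma(B)^2.\tag{10}$$

*Type I error.* Under $\mathbb P_0$, each $\mathbf Y^{(k)}$ has law $\gamma$. There are at most $p^2$ triples of degree $p$. By Chebyshev's inequality,
$$\mathbb P_0(\Delta_t=1)\le\sum_{p\ge1}\frac{p^2M_p}{h_p}=\frac\eta2\sum_{p\ge1}p^28^{-p}\le\frac\eta2.$$

*Type II error.* Fix $\mathbf X\in\Theta(\mu)$, and take the triple of Proposition 1 with $D=D_t$. It is among the triples used by $\Delta_t$. Let $F(z)=T_{p,u,v}(\mathbf X/2+z)$ and $\bar F=\mathbb E_\gamma F$. We have $\mathbf X/2\in\Theta(\mu/2)$ and $h_p\le34\eta^{-3}2048^p$. For a large enough universal $C$, the assumption $\mu^2\ge C\eta^{-3}R_t$ and Proposition 1 therefore give
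$$\bar F^2\ge4h_pV_{p,u,v}.$$

Let $B=\{F^2\ge\bar F^2/4\}$. The test rejects if $\frac12\mathbf E+\frac{\sqrt3}2\mathbf Z^{(k)}\in B$ for some $k\le M_p$. Since $\mathbb E_\gamma F^2\ge\bar F^2$, the Paley–Zygmund inequality and hypercontractivity give
$$\gamma(B)\ge\tfrac9{16}\,9^{-p}\ge16^{-p}.$$
Put $\delta=\frac\eta4\,256^{-p}$ and
$$A=\big\{z:\ \mathbb P\big(\tfrac12z+\tfrac{\sqrt3}2\mathbf Z\in B\big)<\delta\big\}.$$
By (10), $\delta\gamma(A)\ge\gamma(A)^2\,256^{-p}$, so $\gamma(A)\le\eta/4$. Given $\mathbf E\notin A$, the resamples are independent, and all miss $B$ with probability at most $e^{-\delta M_p}\le e^{-4/\eta}\le\eta/4$. The type II error is thus at most $\eta/2$.

*Running time.* Suppose $u\le t$; otherwise transpose. Recall that $\sum_kz^k\mathrm{He}_k(x)/k!=e^{zx-z^2/2}$. Inclusion–exclusion over the nonzero rows shows that $T_{p,u,v}(\mathbf Y)/p!$ is the coefficient of $z^py^v$ in
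$$\sum_{U\subset[d_1],\,|U|=u}\ \sum_{J\subset U}(-1)^{u-|J|}\prod_{j=1}^{d_2}\Big[1+y\Big(\exp\Big(z\sum_{i\in J}\mathbf Y_{ij}-\frac{|J|z^2}2\Big)-1\Big)\Big].$$
There are at most $(2d_1)^u\le N^t$ pairs $(U,J)$. For each, multiplying truncated power series gives the coefficient in $O(Np^3)$ operations. Finally, $p\le3t\log N$ implies $M_p\le17\eta^{-2}N^{17t}$. The total cost is at most $\eta^{-2}N^{Ct}$, which proves part 2 of Theorem 1. ∎

## C Proofs of the corollaries

Let $g_0(p)=\log(1+pa_1)\log(1+pa_2)/p$, so that $g_0\le g$. Since $a_1\ge a_2$, we have $\phi(ta_1,ta_2)=ta_2\log(1+ta_1)$. For $k,y\ge1$, we have $\log(1+ky)\le(1+\log_2k)\log(1+y)$. Therefore
$$g_0(kp)\le\frac{(1+\log_2k)^2}k\,g_0(p)\qquad\text{if }pa_2\ge1,\ k\ge1.\tag{11}$$

### C.1 Proof of Corollary 1

By (F3), $\log(1+D_Na_1)\le2D_N/N\le D_N/s_1$. So (F2) gives $R_N=R_\infty$. The conditional rejection probability of any test lies in $\mathcal W_N$ and has null variance at most $1/4$. Its risk is therefore at least $1-\mathrm{Adv}_N(\mu)/2$. Theorem 1 with $t=N$ now gives $(\mu^*)^2\asymp R_\infty$.

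Next,
$$R_t=R_\infty\vee\min_{1\le p\le D_t}g_0(p).$$
Indeed, $R_t$ is at least both terms. It equals the second if $g=g_0$ on $[1,D_t]$. Otherwise it equals the first, by (F2).

The derivative of $x\mapsto\log\log(1+ae^x)$ is $y/((1+y)\log(1+y))$ with $y=ae^x$, and this decreases in $y$. Thus $\log g_0(e^x)$ is concave, and the minimum above is $g_0(1)\wedge g_0(D_t)$.

Put $\Psi=t^{-1}\log(1+\phi(ta_1,ta_2))$. If $ta_1\ge1$, then (F3) gives $\log(1+D_ta_1)\asymp L\asymp\log(1+ta_1)$, and so $g_0(D_t)\asymp\Psi$. If $ta_1<1$, both quantities are of order $ta_1a_2$.

Finally, if $a_2\le1$, then $g_0(1)\asymp\phi(a_1,a_2)$. If $a_2>1$, then (11) gives $g_0(D_t)\lesssim g_0(1)\le\phi(a_1,a_2)$. In both cases,
$$g_0(1)\wedge g_0(D_t)\asymp\phi(a_1,a_2)\wedge\Psi.$$
This proves (1). The formula for $R_1$ follows from $\log(1+x)\le x$. ∎

### C.2 Proof of Corollary 2

Let $p_i=s_i\log(ed_i/s_i)\ge\Lambda$. Then
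$$\log(1+p_ia_i)\ge\log(1+d_i/s_i)\ge\frac{p_i}{2s_i}.$$
By (F1), $\ell_i(p)\le2\log(1+pa_i)$ for $p\le\Lambda$. Hence $g\le4g_0$ on $[1,\Lambda]$.

Take $p\in[1,D_t]$, so that $\kappa p\le\Lambda$. If $pa_2\le1$, then
$$g(p)\ge(\log2)\,a_2\log(1+a_1)\ge\phi(a_1,a_2)/2.$$
Otherwise, (11) gives
$$R_\infty\le4g_0(\kappa p)\le\frac{4(1+\log_2\kappa)^2}\kappa\,g(p).$$
Minimizing over $p$ completes the proof. ∎

### C.3 Proof of Corollary 3

Proposition 1 gives the upper bound. For the lower bound, expand the likelihood ratio of Section A.1 in Hermite polynomials. Its component of degree $p$ has squared norm $\mu^{2p}\,\mathbb E(W_1W_2)^p/p!$ (Kunisky, Wein and Bandeira, 2022). The inequality $x^p\le(p/(e\theta))^pe^{\theta x}$ and (4) give $\mathbb EW_i^p\le(p/\ell_i(p))^p$. The squared advantage in degree $D$ is therefore at most
$$\sum_{p=1}^D\Big(\frac{e\mu^2}{g(p)}\Big)^p,$$
which is less than one when $\mu^2\le R(D)/(3e)$. ∎
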